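\documentclass{amsart}
\usepackage{amssymb}

\newcommand\ind[1]{\mathbf{1}_{\{#1\}}}
\newcommand\ovl[1]{\overline{#1}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\F{\mathcal{F}}
\newcommand\eps{\varepsilon}
\newcommand\Err{\mathrm{Err}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Sharp conditions for intermittent connections]{Sharp integrability conditions for the mean-field limit of multi-class intermittent connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{AIMD algorithm, multi-class system, propagation of chaos, nonlinear stochastic differential equation, Osgood condition, heavy tails}

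\begin{document}

\begin{abstract}
Graham and Robert proved a mean-field limit for a network shared by several classes of ON-OFF users under TCP-like control, assuming exponential or Gaussian moments for the initial window sizes. These assumptions are replaced here by sharp ones, on finite time intervals and for a larger class of coefficients. The window of a new connection is assumed to have a finite mean, and the initial data to be multi-exchangeable and multi-chaotic. Suppose that the loss and termination rates are Lipschitz, or are proportional to the window with locally Lipschitz load factors which never vanish together. Then the limit theorem holds if and only if the initial means converge to those of the limit laws and the latter are finite. If the load factors may vanish together, an Osgood condition on the tails, slightly weaker than a second moment, is added, and a two-class example shows that it cannot be weakened. Optimal rates of convergence are obtained for independent initial data. In the proportional case, with Lipschitz parameters, bounded speed of increase and termination factors bounded away from zero, first moments suffice for the time-integrated error on the loads to be of order $N^{-1/2}$, up to the error on the class proportions.
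\end{abstract}

\maketitle

\section{Introduction}

A TCP connection raises its window size steadily, and multiplies it by a factor less than one whenever it detects a loss. Losses are caused by the load of the nodes, and this load is produced by all the connections together. A large network is thus a system of jump processes in mean-field interaction, in which both the size and the rate of the jumps are unbounded.

Starting from the single-connection model of Dumas \emph{et al.}~\cite{DGR}, Graham and Robert studied networks with several classes of permanent connections~\cite{GR09}, and then of intermittent (ON-OFF) connections~\cite{GR11}. The main result of the latter paper, \cite[Theorem~4.1]{GR11}, is propagation of chaos towards a nonlinear stochastic differential equation (SDE). It gives no rate of convergence, and it assumes one of the following two conditions, which form Condition~(C) of that paper.
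\begin{itemize}
\item \emph{Lipschitz case.} The loss and termination rates are Lipschitz, and the initial windows have a uniform exponential moment.
\item \emph{Proportional case.} For a window $w$ and a load vector $u$ these rates are $w\beta_k(u)$ and $w\nu_k(u)$, with $\beta_k$ and $\nu_k$ Lipschitz, and the initial windows have a uniform Gaussian moment.
\end{itemize}

The general theory does not seem to remove these assumptions. The global $L^1$-Lipschitz condition of Graham~\cite{Graham92} fails for this model. Erny~\cite{Erny} allows local Lipschitz constants of linear growth, by truncation and Osgood's lemma, but again under an exponential moment. Fournier and L\"ocherbach~\cite{FL} and Andreis \emph{et al.}~\cite{ADF} treat superlinear jump rates in models of neuronal type, which have a different interaction. Monmarch\'e~\cite{Mon} applies coupling methods to a one-class mean-field TCP process.

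The present paper proves the following results. All concern finite time intervals, and the window of a new connection always has a finite mean. The coefficients satisfy Condition~(L) of Section~\ref{secMod}, which covers both cases above.
\begin{enumerate}
\item \emph{First moments suffice} in the Lipschitz case, and in the proportional case if $\beta_k+\nu_k>0$. For multi-exchangeable and multi-chaotic initial data, the moment assumption of Condition~(C) is replaced by convergence of the initial means, which is also necessary (Theorem~\ref{thMF}).
\item \emph{There is an exact threshold} in the general proportional case. An Osgood condition on the tails of the initial and of the new windows suffices (Theorem~\ref{thMF}). It allows tails of order $x^{-2}$. There is a two-class network in which uniqueness for the limit equation and the mean-field limit both fail whenever this condition fails (Theorem~\ref{thSharp}).
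\item \emph{The convergence has optimal rates} for independent initial data. Let $N_*$ be the size of the smallest class. Up to the error on the class proportions, the error is $O(N_*^{-1/2})$ in both cases if the initial and the new windows have second moments. In the situation of Point~1 it is $O(N_*^{1/q-1})$ for moments of order $q\in(1,2]$ (Theorem~\ref{thMF}).
\item \emph{Heavy tails need not slow down the convergence.} Take the coefficients of the proportional case of~\cite{GR11}, with $\inf\nu_k>0$, and independent initial data. Under first moments alone, the bound $O(N_*^{-1/2})$ of Point~3 still holds for the time-integrated error on the loads, and for the path of a user in a bounded distance (Theorem~\ref{thFast}).
\end{enumerate}

The moments in Condition~(C) come from applying Gronwall's lemma with a constant proportional to the window. This is avoided here by using the fact that large rates belong to \emph{downward} jumps. A loss suffered by two coupled users removes a fixed fraction of their gap, so that the sum of the gaps over all common losses is bounded pathwise. The compensator of this sum is precisely the term that controls the probability of decoupling.

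Several ingredients are borrowed. The comparison with independent copies of the limit is Sznitman's method~\cite{Sznitman}, adapted to several classes in~\cite{GR09}. Couplings of linear TCP processes which contract at common losses appear in Chafa\"{\i} \emph{et al.}~\cite{CMP} and Bardet \emph{et al.}~\cite{BCGMZ}. The observation that a first moment bounds the time integral of jump size times jump rate is used in~\cite{FL} to prove existence. Osgood's lemma plays the same role as in~\cite{Erny}.

Section~\ref{secMod} describes the model. Section~\ref{secLimit} contains the coupling estimate and its application to the nonlinear SDE. The limit theorems are in Section~\ref{secMF}, and the counterexample is in Section~\ref{secSharp}.

\section{The multi-class network model}\label{secMod}

\subsection{Users, windows and loads}

The model is that of~\cite{GR11}. There are $J$ nodes, $K$ classes, and $N_k$ users in class $k$. Write $N=(N_1,\dots,N_K)$ and $|N|=\sum_kN_k$. A user is either ON, with a window $w\ge0$, or OFF, which is coded by the state $-1$. A class $k$ user in state $w$ contributes $A_{jk}w^+$ to the load of node $j$, where $A_{jk}\ge0$.

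Under the load vector $u\in\R_+^J$, an OFF user of class $k$ opens a connection at rate $\lambda_k(u)$, with a window drawn from a law $\alpha_k$ on $\R_+$. A window $w$ grows at speed $a_k(w,u)$, jumps to $r_kw$ at rate $b_k(w,u)$ (a loss), and jumps to $-1$ at rate $\mu_k(w,u)$ (a termination). All these functions are non-negative.

Throughout the paper, \emph{each $\alpha_k$ has a finite mean} and $0\le r_k<1$. If $r_k=1$ then losses have no effect, and one replaces $b_k$ and $r_k$ by $0$.

\subsection{SDE representation and scaling}

Call \emph{input} a predictable $\R_+^J$-valued process $U$ with locally bounded paths. A class $k$ user driven by $U$ solves
\begin{equation}\label{EU}\tag{$\mathcal{E}_{k,U}$}
\begin{aligned}
dX(t)={}&\ind{X(t-)=-1}\int(1+w)\ind{z<\lambda_k(U(t))}\,\mathcal{A}(dw,dz,dt)\\
&+\ind{X(t-)\ge0}\Bigl[a_k(X(t-),U(t))\,dt\\
&\qquad-(1-r_k)X(t-)\int\ind{z<b_k(X(t-),U(t))}\,\mathcal{N}(dz,dt)\\
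&\qquad-(1+X(t-))\int\ind{z<\mu_k(X(t-),U(t))}\,\mathcal{D}(dz,dt)\Bigr].
\end{aligned}
\end{equation}
Here $\mathcal{A}$, $\mathcal{N}$, $\mathcal{D}$ are independent Poisson point processes for a filtration $(\F_t)$. The first has intensity $\alpha_k(dw)\,dz\,dt$ on $\R_+^3$, and the other two have intensity $dz\,dt$ on $\R_+^2$. Initial values are $\F_0$-measurable.

In the scaled network each user has its own independent Poisson processes, and
\begin{equation}\label{sde}
\left\{
\begin{aligned}
&W^N_{n,k}\text{ solves \eqref{EU} with }U(t)=\ovl U^N(t-),\quad 1\le n\le N_k,\ 1\le k\le K,\\
&\ovl U^N_j(t)=\frac1{|N|}\sum_{k=1}^K\sum_{n=1}^{N_k}A_{jk}W^N_{n,k}(t)^+,\quad 1\le j\le J.
\end{aligned}
\right.
\end{equation}
Given a probability vector $(p_k)$, the mean-field regime is
\begin{equation}\label{regime}
N_*:=\min_kN_k\to\infty,\qquad \pi_N:=\sum_{k=1}^K\Bigl|\frac{N_k}{|N|}-p_k\Bigr|\to0.
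\end{equation}

\subsection{Assumptions on the parameters}

Let $\|\cdot\|$ be the maximum norm. Set
\[
V(x)=2+x\ge1\quad(x\in\R_+\cup\{-1\}),\qquad \kappa_k=b_k+\mu_k,\qquad \kappa_k(-1,\cdot)=0.
\]

\medskip\noindent
\textbf{Condition (L)}, with exponents $\gamma_k\ge0$.
{\it
\begin{enumerate}
\item The $\lambda_k$ are locally Lipschitz, and for some constant $L$,
\[
a_k(w,u)\le L(1+w+\|u\|),\qquad \lambda_k(u)\le L(1+\|u\|).
\]
\item For each $R$ there is $L_R$ such that, if $\|u\|,\|u'\|\le R$, $w,w'\ge0$ and $|w'-w|\le1$,
\begin{align*}
|a_k(w',u)-a_k(w,u)|&\le L_R|w'-w|,\\
|f(w',u)-f(w,u)|&\le L_R(1+\kappa_k(w,u))|w'-w|, &&f=b_k,\mu_k,\\
|f(w,u')-f(w,u)|&\le L_R\bigl(V(w)^{\gamma_k}+\kappa_k(w,u)\bigr)\|u'-u\|, &&f=a_k,b_k,\mu_k.
\end{align*}
\end{enumerate}
}

All coefficients are then locally Lipschitz. The exponent $\gamma_k$ measures only the part of the sensitivity to the load which is not dominated by the rate of downward jumps.

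\subsubsection*{Examples}
Let $a_k$ and $\lambda_k$ be Lipschitz.
\begin{itemize}
\item[(a)] If $b_k$ and $\mu_k$ are Lipschitz, then (L) holds with $\gamma_k=0$.
\item[(b)] If $b_k(w,u)=w\beta_k(u)$ and $\mu_k(w,u)=w\nu_k(u)$, with $\beta_k$ and $\nu_k$ locally Lipschitz, then (L) holds with $\gamma_k=1$.
\item[(c)] If in (b) the function $\beta_k+\nu_k$ does not vanish, then $w\le C_R\,\kappa_k(w,u)$ for $\|u\|\le R$, and (L) holds with $\gamma_k=0$.
\end{itemize}
In (c) one still has $\gamma_k=0$ if the factor $w$ is replaced by $w^q$ with $q\ge1$, or by $e^w$. One may also take $a_k(w,u)=(1+w)\tilde a_k(u)$ in (c), with $\tilde a_k$ bounded and locally Lipschitz, which gives exponential growth as in slow start. These coefficients are not allowed in~\cite{GR11}.

\subsection{Notations and a first estimate}

Write $\|x\|_t=\sup_{s\le t}\|x(s)\|$. For a family indexed by the users, write
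\[
\langle x\rangle=\sum_{k=1}^K\frac1{N_k}\sum_{n=1}^{N_k}x_{n,k}.
\]
The letter $C$ denotes constants which may depend on the horizon $T>0$, on the parameters, on the limit initial laws and on a bound $R$ for the inputs. They never depend on $N$, nor on the truncation level $M$ used below.

\begin{proposition}\label{prSys}
Under (L), the system \eqref{sde} has a unique solution, and for every stopping time $\tau\le T$,
\[
\E\Bigl[\Bigl\langle\sup_{\tau\le t\le T}V(W^N(t))\Bigr\rangle\Bigm|\F_\tau\Bigr]\le C\bigl\langle V(W^N(\tau))\bigr\rangle.
\]
\end{proposition}

\begin{proof}
The solution is uniquely constructed from one jump to the next, up to a possible explosion. Let $\Sigma(t)$ be $\langle V(W^N(\tau))\rangle$ plus the average $\langle\cdot\rangle$ of the upward variations of the users on $(\tau,t]$. Then $\Sigma(t)\ge\langle\sup_{\tau\le s\le t}V(W^N(s))\rangle\ge1$ and $\|\ovl U^N\|\le C\Sigma$. By (L)(1), the compensator of $\Sigma$ has density at most $C\Sigma$. Stop when $\Sigma$ exceeds a given level, before which the jump rates are bounded. Gronwall's lemma gives a bound independent of that level. For $\tau=0$ this excludes explosion, and the estimate follows by monotone convergence.
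\end{proof}

\section{The nonlinear limit process}\label{secLimit}

Fix laws $P_{k,0}$ on $\R_+\cup\{-1\}$ with finite means. The limit equation is
\begin{equation}\label{nlsde}
\left\{
\begin{aligned}
&W_k\text{ solves }(\mathcal{E}_{k,u_W})\text{ and $W_k(0)$ has law }P_{k,0},\quad1\le k\le K,\\
&u_{W,j}(t)=\sum_{k=1}^KA_{jk}p_k\E[W_k(t)^+],\quad1\le j\le J,
\end{aligned}
\right.
\end{equation}
where $u_W$ is required to be locally bounded. The tails of the data enter through
\begin{equation}\label{omega}
\omega(\delta)=\delta+\sum_{k=1}^K\int V(w)\bigl(1\wedge\delta V(w)^{\gamma_k}\bigr)\,(P_{k,0}+\alpha_k)(dw),\qquad\delta\ge0.
\end{equation}
This function is continuous, increasing and concave, and $\omega(0)=0$.

Condition~(L) is assumed in this section. The next two subsections concern one class, and the index $k$ is dropped.

\subsection{A priori bounds}

Let $U$ be an input bounded by $R$ on $(0,T]$, and let $Y$ solve $(\mathcal{E}_U)$. With $c=L(1+R)$, one has $a(w,U(t))\le cV(w)$ and $\lambda(U(t))\le c$. Define
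\begin{gather*}
Z=e^{cT}\Bigl(V(Y(0))+\int V(w)\ind{z\le c,\,t\le T}\,\mathcal{A}(dw,dz,dt)\Bigr),\\
H(t)=V(Y(t))\,\kappa(Y(t),U(t)).
\end{gather*}
The variable $Z$ depends on $U$ only through $R$.

\begin{lemma}\label{leEnv}
\begin{enumerate}
\item On $[0,T]$, the process $V(Y)$, the sum of $V(Y(0))$ and the upward variation of $Y$, and the downward variation of $Y$ are all bounded by $Z$.
\item For every stopping time $\tau\le T$, $\E[\sup_{\tau\le t\le T}V(Y(t))\mid\F_\tau]\le CV(Y(\tau))$.
\item If $Y(0)$ has law $P_0$, then for $q\ge1$ and $\delta\ge0$,
\[
\E[Z^q]+\E\Bigl[\Bigl(\int_0^TH(t)\,dt\Bigr)^q\Bigr]\le C_q\int V^q\,d(P_0+\alpha),
\qquad
\E[Z(1\wedge\delta Z^\gamma)]\le C\omega(\delta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y^\uparrow(t)$ be $V(Y(0))$ plus the upward variation on $[0,t]$. Then
\[
V(Y(t))\le Y^\uparrow(t)\le e^{-cT}Z+c\int_0^tY^\uparrow(s)\,ds,
\]
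and the downward variation is $Y^\uparrow-V(Y)$. This proves (1). In particular jumps cannot accumulate, so that $(\mathcal{E}_U)$ has a pathwise unique solution for every input. The same bound, started at time $\tau$, gives (2).

One has $Z=e^{cT}\sum_{i=0}^\Pi V_i$, where $\Pi$ is a Poisson variable independent of the $V_i$, $V_0=V(Y(0))$, and the other $V_i$ have the law of $V$ under $\alpha$. If $\varphi\ge0$ is non-decreasing and $\varphi(sx)\le s^m\varphi(x)$ for $s\ge1$, then
\[
\varphi(Z)\le\bigl(e^{cT}(1+\Pi)\bigr)^m\sum_{i=0}^\Pi\varphi(V_i).
\]
The choices $\varphi(x)=x^q$ and $\varphi(x)=x(1\wedge\delta x^\gamma)$ give the two bounds on $Z$.

The downward variation has a compensator with density $(1-r)Yb+(1+Y)\mu$ on $\{Y\ge0\}$. This density is at least $(1-r)H/3$ when $Y\ge1$, and $H\le C$ when $Y<1$. Finally, an increasing process $I$ with compensator $\tilde I$ satisfies $\E[\tilde I(T)^q]\le q^q\E[I(T)^q]$ for $q\ge1$, see \cite[Chapter~VI]{DM}. With (1), this gives the bound on $H$.
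\end{proof}

\subsection{The coupling estimate}

Let $u$ be a deterministic input bounded by $R$ on $[0,T]$, and $U$ any input. Let $Y$ solve $(\mathcal{E}_u)$ and $X$ solve $(\mathcal{E}_U)$, with the same Poisson processes. Set
\begin{gather*}
D(s)=|X(s)-Y(s)|,\qquad g(s)=\|U(s)-u(s)\|,\qquad \Delta(t)=\int_0^tg(s)\,ds,\\
h(y,s)=V(y)^\gamma+\kappa(y,u(s))\ge1,\qquad \Gamma(t)=D(0)+\int_0^th(Y(s),s)g(s)\,ds.
\end{gather*}
Suppose that there is a constant $\ell\ge1$ such that, for $0<s\le T$, for $x,y\ge0$ with $|x-y|\le1$, and for $f=b,\mu$,
\begin{equation}\label{star}
\begin{aligned}
|\lambda(U(s))-\lambda(u(s))|&\le\ell g(s),\\
|a(x,U(s))-a(y,u(s))|&\le\ell\bigl(|x-y|+h(y,s)g(s)\bigr),\\
|f(x,U(s))-f(y,u(s))|&\le\ell\bigl((1+\kappa(y,u(s)))|x-y|+h(y,s)g(s)\bigr).
\end{aligned}
\end{equation}
If $U$ is also bounded by $R$, then \eqref{star} holds with $\ell$ depending only on $L_R$. To see this, pass through the point $(y,U(s))$ and use $\kappa(y,U(s))\le\kappa(y,u(s))+2L_Rh(y,s)g(s)$.

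Say that a process \emph{accepts} an atom of $\mathcal{A}$, $\mathcal{N}$ or $\mathcal{D}$ if the corresponding indicators in its equation equal~$1$. Let $\sigma$ be the first time at which an atom is accepted by exactly one of $X$ and $Y$. With $\eta=e^{-\ell T}/\ell<1$, set
\[
\theta=\inf\{t\ge0:\Gamma(t)\ge\eta\},\qquad\zeta=\sigma\wedge\theta.
\]
For $M\in[1,\infty]$ let $V_M=V\wedge M$ and
\[
G_M(t)=V_M(Y(0))(D(0)\wedge1)+\int_0^tV_M(Y(s))\,h(Y(s),s)\,g(s)\ind{\Gamma(s)<1}\,ds.
\]
The next result takes the place of \cite[Proposition~3.1]{GR11}. Its point is that no window appears in an exponential.

\begin{proposition}\label{prKey}
Under \eqref{star}, for $t\le T$ and $M\in[1,\infty]$,
\[
\E\Bigl[\sup_{s\le t,\,s<\zeta}D(s)+\bigl(V_M(X(\zeta))+V_M(Y(\zeta))\bigr)\ind{\zeta\le t}\Bigr]\le C\,\E[D(0)+G_M(t)],
\]
where $\sup\emptyset=0$ and $C$ depends on $U$ only through $\ell$.
\end{proposition}

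\begin{proof}
Write $h(s)=h(Y(s),s)$ and $\kappa(s)=\kappa(Y(s),u(s))$.

\emph{Step 1: before $\zeta$.} Suppose that $\theta>0$. Then $D(0)<1$, so that $X$ and $Y$ are both ON or both OFF at time $0$, and hence at all times before $\sigma$. An atom accepted by both does not increase $D$. Between jumps $D'\le\ell(D+hg)$ as long as $D\le1$. By Gronwall's lemma and a first-exit argument,
\begin{equation}\label{Dle1}
D(s)\le\ell e^{\ell T}\Gamma(s)\le1\qquad\text{for } s<\sigma,\ s\le\theta\wedge T.
\end{equation}

Consider $\Psi=V_M(Y)D$ on $[0,\zeta)$. Between jumps, almost everywhere,
\[
\Psi'\le(c+\ell)\Psi+\ell V_M(Y)hg.
\]
At a common opening $\Psi$ stays equal to $0$. At a common loss or termination it decreases by at least $(1-r)\Psi(s-)$. Let $\mathcal{J}$ count the atoms of $\mathcal{N}$ and $\mathcal{D}$ accepted by $Y$. For $s<\zeta$ and $s\le t$, it follows that
\[
\Psi(s)+(1-r)\int_{(0,s]}\Psi(v-)\,d\mathcal{J}(v)\le\ell G_M(t)+(c+\ell)\int_0^s\Psi(v)\,dv.
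\]
By Gronwall's lemma the left-hand side is at most $CG_M(t)$. An atom at time $\zeta$ adds only $\Psi(\zeta-)$ to the integral. Thus, pathwise,
\[
\sup_{s\le t,\,s<\zeta}\Psi(s)+\int_{(0,\zeta\wedge t]}\Psi(s-)\,d\mathcal{J}(s)\le CG_M(t),
\]
which is trivially true if $\theta=0$. Since $D\le\Psi$, this bounds the supremum in the statement. Since $\mathcal{J}$ has intensity $\kappa(s)$, it also gives
\begin{equation}\label{absorb}
\E\int_0^{\zeta\wedge t}(1+\kappa(s))\Psi(s)\,ds\le C\,\E[G_M(t)].
\end{equation}

\emph{Step 2: the event $\{\sigma\le\theta\wedge t\}$.} If the atom at time $\sigma$ belongs to $\mathcal{N}$ or $\mathcal{D}$, then neither process jumps upward, and \eqref{Dle1} gives
\[
V_M(X(\sigma))+V_M(Y(\sigma))\le3V_M(Y(\sigma-)).
\]
If it belongs to $\mathcal{A}$ and has mark $w$, this sum is at most $3+w$. At a time $s\le\zeta$, the values of $z$ accepted by exactly one process form an interval whose length is the difference of the two rates. Compensation, \eqref{star} and \eqref{absorb} therefore bound the contribution of this event by
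\[
C\,\E\int_0^{\zeta\wedge t}\bigl((1+\kappa(s))\Psi(s)+V_M(Y(s))h(s)g(s)\bigr)\,ds\le C\,\E[G_M(t)].
\]

\emph{Step 3: the event $\{\theta<\sigma,\ \theta\le t\}$.} If $\theta=0$, then $D(0)\ge\eta$ and
\[
V_M(X(0))+V_M(Y(0))\le D(0)+2G_M(t)/\eta.
\]
If $\theta>0$, then $V_M(X(\theta))+V_M(Y(\theta))\le3V_M(Y(\theta))$ by \eqref{Dle1}, and $\Gamma(\theta)=\eta$. With $V^*(s)=\sup_{s\le v\le T}V_M(Y(v))$, this equality yields
\[
\eta V_M(Y(\theta))\le V^*(0)(D(0)\wedge1)+\int_0^tV^*(s)h(s)g(s)\ind{\Gamma(s)<1}\,ds.
\]
By Lemma~\ref{leEnv}(2), $\E[V^*(s)\mid\F_s]\le M\wedge CV(Y(s))\le CV_M(Y(s))$. Hence the right-hand side has expectation at most $C\,\E[G_M(t)]$.
\end{proof}

\begin{corollary}\label{coKey}
Let $u$ and $U$ be bounded by $R$, and let $Z$ and $H$ be associated with $Y$. For $t\le T$,
\[
\E\|X-Y\|_t\le C\,\E\Bigl[D(0)+V(Y(0))(D(0)\wedge1)+\int_0^tH(s)g(s)\,ds+Z\bigl(1\wedge\Delta(t)Z^\gamma\bigr)\Bigr].
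\]
\end{corollary}

\begin{proof}
From time $\zeta$ on, use $D\le V(X)+V(Y)$ and Lemma~\ref{leEnv}(2) for both processes. Proposition~\ref{prKey} with $M=\infty$ then gives $\E\|X-Y\|_t\le C\,\E[D(0)+G_\infty(t)]$. In $G_\infty(t)$, the term $\kappa$ of $h$ contributes at most $\int_0^tHg$. The other term contributes at most
\[
Z\int_0^tV(Y(s))^\gamma g(s)\ind{\Gamma(s)<1}\,ds.
\]
This last integral is at most $Z^\gamma\Delta(t)$, and at most $1$ by the definition of $\Gamma$.
\end{proof}

\subsection{Existence and uniqueness}

The following condition involves the function $\omega$ of \eqref{omega}.

\medskip\noindent
\textbf{Condition (O).} \quad $\displaystyle\int_0^1\frac{d\delta}{\omega(\delta)}=\infty$.

\medskip
If $P_{k,0}$ and $\alpha_k$ have moments of order $1+\gamma_k$ for each $k$, then $\omega(\delta)\le C\delta$ and (O) holds. In particular, \emph{(O) is automatic when all $\gamma_k=0$}. When $\gamma_k>0$, tails $O(x^{-1-\gamma_k})$ contribute $O(\delta\log(1/\delta))$ to $\omega$ and are allowed. A tail of order $x^{-1-\gamma_k}(\log x)^\eps$ with $\eps>0$ contributes a term of order $\delta\log^{1+\eps}(1/\delta)$ and is not.

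\begin{theorem}\label{thEU}
Assume (L), and let the $P_{k,0}$ have finite means. Then \eqref{nlsde} has a solution, and every solution has a continuous load $u_W$. If (O) holds, then $u_W$ is unique, and the solution is pathwise unique.
\end{theorem}

\begin{proof}
For a deterministic input $u$, let $Y_k^u$ solve $(\mathcal{E}_{k,u})$ with initial law $P_{k,0}$, and set
\[
\Phi_j(u)(t)=\sum_kA_{jk}p_k\E[Y^u_k(t)^+].
\]
Solutions of \eqref{nlsde} correspond to fixed points of $\Phi$.

By (L)(1) and Gronwall's lemma there is a constant $C_1$, independent of $t$ and $u$, such that
\[
\|\Phi(u)(t)\|\le C_1e^{C_1t}+C_1\int_0^te^{C_1(t-s)}\|u(s)\|\,ds.
\]
Next, let $\|u\|_T\le R$. On $\{Z\le M\}$ the drift and the three rates are bounded by a constant depending on $M$ and $R$ but not on $u$. Hence, for $s\le t\le T$,
\[
\E|Y_k^u(t)-Y_k^u(s)|\le\E[Z\ind{Z>M}]+C_{M,R}(t-s).
\]
The functions $\Phi(u)$ with $\|u\|_T\le R$ are therefore equicontinuous on $[0,T]$. It follows that $\Phi$ maps the closed convex set
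\[
\mathcal{K}=\{u\in C(\R_+,\R_+^J):\|u(t)\|\le2C_1e^{3C_1t}\text{ for all }t\}
\]
into a subset of $\mathcal{K}$ which is compact for locally uniform convergence.

Let $u$ and $u'$ be bounded by $R$ on $[0,T]$, and put $g=\|u'-u\|$. Corollary~\ref{coKey} and Lemma~\ref{leEnv}(3) give
\begin{equation}\label{Phi}
\|\Phi(u')(t)-\Phi(u)(t)\|\le C\int_0^t\ovl H(s)g(s)\,ds+C\omega(\Delta(t)),
\end{equation}
where $\ovl H=\sum_k\E[H_k]$ is integrable on $[0,T]$ and does not depend on $u'$. So $\Phi$ is continuous on $\mathcal{K}$, and the Schauder--Tychonoff theorem gives a fixed point.

If $u$ and $u'$ are fixed points, then the left-hand side of \eqref{Phi} is $g(t)$. Since $\omega(\Delta(t))$ is non-decreasing, Gronwall's lemma gives $g\le C\omega(\Delta)$. Thus $\Delta'\le C\omega(\Delta)$ almost everywhere and $\Delta(0)=0$. Under (O) this forces $\Delta=0$, and then $g=0$.
\end{proof}

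\section{Mean-field limit theorems}\label{secMF}

\subsection{Converging initial data}

The following notions are those of \cite{GR09,GR11}.

\begin{definition}
A family $(X_{n,k})$ is \emph{multi-exchangeable} if permuting the users inside each class does not change its law. Families $(X^N_{n,k})$ are $P_1\otimes\dots\otimes P_K$-\emph{multi-chaotic} if, for each $m$, the law of $(X^N_{n,k},n\le m,k\le K)$ converges weakly to $P_1^{\otimes m}\otimes\dots\otimes P_K^{\otimes m}$.
\end{definition}

\begin{theorem}\label{thMF}
Suppose that:
\begin{enumerate}
\item $N$ follows the regime \eqref{regime};
\item the initial data $(W^N_{n,k}(0))$ are multi-exchangeable and $P_{1,0}\otimes\dots\otimes P_{K,0}$-multi-chaotic, and
\begin{equation}\label{means}
\lim_N\E[W^N_{1,k}(0)]=\int w\,P_{k,0}(dw)<\infty,\qquad1\le k\le K;
\end{equation}
\item Conditions (L) and (O) hold.
\end{enumerate}
Let $W$ solve \eqref{nlsde}, and let $P_{W_k}$ be the law of $W_k$. Then the solution of \eqref{sde} can be coupled, in a multi-exchangeable way, with independent processes $Y_{n,k}=Y^N_{n,k}$ of laws $P_{W_k}$ so that, for every $T$,
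\begin{multline*}
\Err_N(T):=\sum_k\E\|W^N_{1,k}-Y_{1,k}\|_T+\E\|\ovl U^N-u_W\|_T\\
+\sum_k\E\sup_{t\le T}\Bigl|\frac1{N_k}\sum_nW^N_{n,k}(t)-\E[W_k(t)]\Bigr|\longrightarrow0.
\end{multline*}
In particular $(W^N_{n,k})$ is $P_{W_1}\otimes\dots\otimes P_{W_K}$-multi-chaotic on the Skorohod space.

Suppose moreover that the $W^N_{n,k}(0)$ are independent with laws $P_{k,0}$, and that for some $q\in(1,2]$ the laws $P_{k,0}$ and $\alpha_k$ have moments of order $\max(q,1+\gamma_k)$. Then
\begin{equation}\label{rate}
\Err_N(T)\le C\bigl(N_*^{1/q-1}+\pi_N\bigr).
\end{equation}
\end{theorem}

The proof uses a standard consequence of chaining.

\begin{lemma}\label{leLLN}
Let $(f_i,Z_i)$ be i.i.d., where $f_i$ is a non-decreasing right-continuous function on an interval, $0\le f_i\le Z_i$, and $\E[Z_1]<\infty$. Then
\[
\E\sup_t\Bigl|\frac1n\sum_{i=1}^nf_i(t)-\E[f_1(t)]\Bigr|
\]
tends to $0$, and is at most $C\,\E[Z_1^q]^{1/q}n^{1/q-1}$ for $1<q\le2$.
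\end{lemma}

\begin{proof}
By symmetrization \cite[Lemma~2.3.1]{VW}, the quantity is at most
\[
\frac2n\E\sup_{x\in\mathcal{T}}\Bigl|\sum_i\eps_ix_i\Bigr|,
\]
where the $\eps_i$ are independent random signs and $\mathcal{T}\subset\R^n$ consists of $0$ and the vectors $(f_i(t))_{i\le n}$. Given $\mathcal{T}$, Dudley's inequality \cite[Corollary~2.2.8]{VW} bounds the mean of the supremum by $C\int_0^\infty\sqrt{\log n(s)}\,ds$, where $n(s)$ is the number of Euclidean balls of radius $s$ needed to cover $\mathcal{T}$.

Two points of $\mathcal{T}$ are ordered coordinatewise, so that $|x-y|^2\le\bigl||x|^2-|y|^2\bigr|$. With $\rho^2=\sum_iZ_i^2$, this gives $n(s\rho)\le1+s^{-2}$, and $n(s\rho)=1$ for $s\ge1$. The quantity is thus at most $C\E[\rho]/n$. To conclude, note that $\rho\le(\sum_iZ_i^q)^{1/q}$, and that $\rho\le M\sqrt n+\sum_iZ_i\ind{Z_i>M}$ for every $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thMF}]
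\emph{Step 1: the initial coupling.} For each $k$, draw an independent sample of size $N_k$ from $P_{k,0}$. Rank the $W^N_{n,k}(0)$ inside class $k$, breaking ties at random. If user $n$ has rank $i$, let $Y_{n,k}(0)$ be the $i$-th smallest value of the sample. By multi-exchangeability the $K$ rank permutations are jointly uniform, and they are independent of the samples. Hence the $Y_{n,k}(0)$ are independent with laws $P_{k,0}$, and the pairs are multi-exchangeable.

Set $D_{n,k}(0)=|W^N_{n,k}(0)-Y_{n,k}(0)|$. Its average over class $k$ is the $L^1([-1,\infty))$ distance between the two empirical tail functions. By chaoticity, both functions converge in probability to $P_{k,0}((x,\infty))$ at its continuity points. By \eqref{means}, the means of their integrals converge to the integral of this limit. Scheff\'e's lemma gives $\E[D_{1,k}(0)]\to0$. As $V(Y_{1,k}(0))$ has a fixed integrable law,
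\[
\iota_N:=\E\bigl\langle D(0)+V(Y(0))(D(0)\wedge1)\bigr\rangle\to0.
\]
For independent initial data with laws $P_{k,0}$, take instead $Y(0)=W^N(0)$, so that $\iota_N=0$.

\emph{Step 2: sampling errors.} Let $u=u_W$ and $R=\|u\|_T+1$. Let $Y_{n,k}$ solve $(\mathcal{E}_{k,u})$ with the Poisson processes of user $(n,k)$, and let $Z_{n,k}$ and $H_{n,k}$ be associated with it. Define
\begin{align*}
\Xi_1&=\sum_k\Bigl\|\frac1{N_k}\sum_nY_{n,k}-\E[W_k]\Bigr\|_T+\sum_k\Bigl\|\frac1{N_k}\sum_nY_{n,k}^+-\E[W_k^+]\Bigr\|_T,\\
\Xi_2&=\sup_{\delta\ge0}\bigl|\langle Z(1\wedge\delta Z^\gamma)\rangle-\E\langle Z(1\wedge\delta Z^\gamma)\rangle\bigr|,\\
\Xi_3&=\Bigl|\int_0^T\bigl(\langle H(s)\rangle-\E\langle H(s)\rangle\bigr)\,ds\Bigr|,\\
\eps_N&=N_*^{-1}+\iota_N+\pi_N+\E[\Xi_1+\Xi_2+\Xi_3].
\end{align*}
By Lemma~\ref{leEnv}(1), both $V(Y_{n,k})$ and $Y_{n,k}^+$ are differences of two non-negative non-decreasing processes bounded by $Z_{n,k}$. So Lemma~\ref{leLLN} applies to $\Xi_1$. It applies to $\Xi_2$ with the parameter $\delta$, and to $\Xi_3$ with constant functions. Using Lemma~\ref{leEnv}(3), one finds that $\eps_N\to0$, and that $\eps_N\le C(N_*^{1/q-1}+\pi_N)$ under the assumptions of \eqref{rate}. Note also that
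\begin{multline}\label{load}
\|\ovl U^N(t)-u(t)\|\le C\bigl\langle|W^N(t)^+-Y(t)^+|\bigr\rangle\\
+C\sum_k\Bigl|\frac1{N_k}\sum_nY_{n,k}(t)^+-\E[W_k(t)^+]\Bigr|+C\pi_N.
\end{multline}

\emph{Step 3: the stopped system.} The factor $\langle H\rangle$ is random, and is absorbed by the classical device of a time change. Let
\begin{gather*}
\Theta(t)=t+\int_0^t\langle H(s)\rangle\,ds,\\
\tau_v=T\wedge\inf\bigl\{t:\|\ovl U^N(t)-u(t)\|\ge1\text{ or }\Theta(t)\ge v\bigr\},\\
\phi(v)=\eps_N+\E\bigl\langle\|W^N-Y\|_{\tau_v}\bigr\rangle.
\end{gather*}
The function $\phi$ is non-decreasing, and for large $N$ it is bounded, by Proposition~\ref{prSys}. By \eqref{load},
\begin{equation}\label{loadstop}
\E\|\ovl U^N-u\|_{\tau_v}\le C\phi(v).
\end{equation}

Fix $v$, and take the input $U(s)=\ovl U^N(s-)$ for $s\le\tau_v$ and $U(s)=u(s)$ afterwards. It is bounded by $R$ on $(0,T]$, and the users it drives from $W^N(0)$ coincide with $W^N$ on $[0,\tau_v]$. Put $I=\int_0^{\tau_v}g(s)\,d\Theta(s)$, which bounds both $\Delta(T)$ and $\int_0^T\langle H\rangle g$. Apply Corollary~\ref{coKey} to each user and average. Lemma~\ref{leEnv}(3) and Jensen's inequality give
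\[
\phi(v)\le\eps_N+C\bigl(\iota_N+\E[I+\omega(I)+\Xi_2]\bigr)\le C\bigl(\eps_N+\omega(\E[I])\bigr).
\]
Every $s\le\tau_v$ satisfies $s=\tau_{\Theta(s)}$. A change of variable thus gives
\[
I\le\int_0^v\|\ovl U^N-u\|_{\tau_{v'}}\,dv',
\]
and $\E[I]\le C\int_0^v\phi$ by \eqref{loadstop}. Let $y(v)=\eps_N+\int_0^v\phi$. Since $\omega$ is concave and $\omega(\delta)\ge\delta$,
\[
\phi(v)\le C\omega(y(v)),\qquad\text{and hence}\qquad\int_{\eps_N}^{y(v)}\frac{d\delta}{\omega(\delta)}\le Cv.
\]
Take $v_0=\E[\Theta(T)]+1$, which does not depend on $N$. Condition~(O) gives $y(v_0)\to0$, and so $\phi(v_0)\to0$. Under the assumptions of \eqref{rate} one has $\omega(\delta)\le C\delta$, and so $\phi(v_0)\le C\eps_N$.

\emph{Step 4: removal of the stopping.} Let $\tau=\tau_{v_0}$. If $\tau<T$, then $\Xi_3\ge1$ or $\|\ovl U^N-u\|_\tau\ge1$. Hence $\P(\tau<T)\le C\phi(v_0)$. Proposition~\ref{prSys} and Lemma~\ref{leEnv}(2) give
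\[
\E\bigl\langle\|W^N-Y\|_T\bigr\rangle\le\phi(v_0)+C\,\E\bigl[\ind{\tau<T}\bigl\langle V(W^N(\tau))+V(Y(\tau))\bigr\rangle\bigr].
\]
The last average is at most $C+2\Xi_1+\langle\|W^N-Y\|_\tau\rangle$, so that the right-hand side is at most $C\phi(v_0)$. Multi-exchangeability, the definition of $\Xi_1$ and \eqref{load} now give $\Err_N(T)\le C\phi(v_0)$.
\end{proof}

\begin{remark}
Assumption \eqref{means} is necessary, since it follows from the conclusion at $t=0$. In Examples (a) and (c) it is therefore the exact replacement for the moment assumption of Condition~(C).

The exponent in \eqref{rate} is optimal for $q=2$, and for every $q$ when all $\gamma_k=0$. Indeed, $\Err_N(T)$ is at least the error in the law of large numbers at $t=0$. By the central limit theorem and its stable analogue, this error is at least of order $N_k^{-1/2}$ for a non-degenerate law with finite variance, and $N_k^{1/q'-1}$ for a Pareto law of index $q'\in(q,2)$.
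\end{remark}

\subsection{The rate $N^{-1/2}$ with first moments only}

When $\mu_k(w,u)=w\nu_k$ with a constant $\nu_k>0$, each connection carries an exponentially distributed amount of data. This is one of the basic examples in~\cite{GR11}. A very large window then lasts for a very short time, and the slow convergence caused by heavy tails disappears after integration in time.

\begin{theorem}\label{thFast}
Suppose that:
\begin{enumerate}
\item the $a_k$ are bounded and Lipschitz, and the $\lambda_k$ are Lipschitz;
\item $b_k(w,u)=w\beta_k(u)$ and $\mu_k(w,u)=w\nu_k(u)$, where $\beta_k$ and $\nu_k$ are Lipschitz and $\nu_k\ge\nu_*>0$;
\item the $W^N_{n,k}(0)$ are independent, with laws $P_{k,0}$ having finite means.
\end{enumerate}
Then the coupling of Theorem~\ref{thMF} satisfies, for every $T$,
\[
\E\int_0^T\|\ovl U^N(t)-u_W(t)\|\,dt+\sum_k\E\bigl[1\wedge\|W^N_{1,k}-Y_{1,k}\|_T\bigr]\le C\bigl(N_*^{-1/2}+\pi_N\bigr).
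\]
\end{theorem}

\begin{proof}
Condition (L) holds with $\gamma_k=0$. Take $u=u_W$ and $U(s)=\ovl U^N(s-)$, without stopping. For $s\le T$, $h(y,s)$ lies between two positive multiples of $V(y)$. For $|x-y|\le1$,
\[
|x\beta_k(U(s))-y\beta_k(u(s))|\le CV(y)g(s)+C|x-y|,
\]
and likewise for $\nu_k$. So \eqref{star} holds with $\ell$ independent of $N$, and Proposition~\ref{prKey} applies to each pair $(X,Y)=(W^N_{n,k},Y_{n,k})$, with $D(0)=0$. Let $d(t)=\E[\Delta(t)]$, which is finite by Proposition~\ref{prSys}.

\emph{Step 1: decoupling.} For $1\le M<\infty$ let
\[
\chi(M)=1+\max_k\E[Z_{1,k}(Z_{1,k}\wedge M)].
\]
By dominated convergence, $\chi(M)/M\to0$ as $M\to\infty$. For a class $k$ user,
\[
G_M(t)\le M,\qquad G_M(t)\le M\ind{Z>\sqrt{N_k}}+C(Z\wedge M)\bigl(Z\wedge\sqrt{N_k}\bigr)\Delta(t).
\]
The class average of $(Z\wedge M)(Z\wedge\sqrt{N_k})$ has mean at most $\chi(M)-1$ and variance at most $M^2\E[Z]N_k^{-1/2}$. It thus exceeds $\chi(M)$ with probability at most $CM^2N_k^{-1/2}$. Use the first bound on this event, and the second one on its complement, with $\P(Z>\sqrt{N_k})\le CN_k^{-1/2}$. Averaging over the class and using exchangeability, Proposition~\ref{prKey} gives for each user
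\begin{multline}\label{decM}
\E\Bigl[\sup_{s\le t,\,s<\zeta}D(s)+\bigl(V_M(X(\zeta))+V_M(Y(\zeta))\bigr)\ind{\zeta\le t}\Bigr]\\
\le C\bigl(\chi(M)d(t)+M^3N_*^{-1/2}\bigr).
\end{multline}
In particular, for $M=1$,
\begin{equation}\label{dec1}
\E\Bigl[\sup_{s\le t,\,s<\zeta}D(s)\Bigr]+\P(\zeta\le t)\le C\bigl(d(t)+N_*^{-1/2}\bigr).
\end{equation}

\emph{Step 2: data sent after decoupling.} Suppose that $X$ has window $x\ge0$ at a stopping time $\rho\le t$, and let $\rho'$ be its next termination time. Consider the conditional mean, given $\F_\rho$, of $\int_\rho^{\rho'\wedge t}X(s)\,ds$. It is at most $1/\nu_*$, since termination has intensity at least $\nu_*X$. It is also at most $(x+T\sup a_k)(t-\rho)$. Hence it is at most
\begin{equation}\label{volume}
C\bigl(1\wedge V(x)(t-\rho)\bigr)\le C\bigl(V_M(x)/M+M(t-\rho)\bigr),
\end{equation}
where the inequality is checked by comparing $t-\rho$ with $1/M$.

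Use the right-hand side of \eqref{volume} for the connection in progress at time $\zeta$, noting that $\E[(t-\zeta)^+]=\int_0^t\P(\zeta\le s)\,ds$. Use the left-hand side for the connections opened later. Since $\lambda_k(U(s))\le C(1+g(s))$ and $\alpha_k$ has a finite mean, these contribute at most
\[
C\,\E\int_0^t\ind{\zeta<s}(1+g(s))(t-s)\,ds\le C\int_0^t\bigl(\P(\zeta\le s)+d(s)\bigr)\,ds.
\]
The same estimates hold for $Y$. Bound $|X^+-Y^+|$ by $D$ before $\zeta$, and by $X^++Y^+$ afterwards. Then \eqref{decM} and \eqref{dec1} give
\[
\E\int_0^t|X(s)^+-Y(s)^+|\,ds\le C\frac{\chi(M)}Md(t)+CM^2\Bigl(N_*^{-1/2}+\int_0^td(s)\,ds\Bigr).
\]

\emph{Step 3: conclusion.} Since $\nu_*(Y^+)^2\le H$, Lemma~\ref{leEnv}(3) with $q=1$ shows that $\int_0^T\E[(W_k(s)^+)^2]\,ds<\infty$. By the Cauchy--Schwarz inequality, the time integral of the sampling term in \eqref{load} has mean at most $CN_*^{-1/2}$. Integrating \eqref{load} therefore gives
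\[
d(t)\le C\frac{\chi(M)}Md(t)+CM^2\Bigl(N_*^{-1/2}+\pi_N+\int_0^td(s)\,ds\Bigr).
\]
Choose $M$ so that the first coefficient is at most $1/2$. Gronwall's lemma gives the bound on $d(T)$, and \eqref{dec1} gives the bound on the paths.
\end{proof}

The order $N_*^{-1/2}$ cannot be improved in general. For one class with coefficients not depending on the load, the users are independent, and the central limit theorem with Fatou's lemma gives a matching lower bound.

\section{Necessity of the tail condition}\label{secSharp}

\subsection{A two-class network}

Fix $\gamma>0$. Take $K=J=2$, the identity matrix for $A$, and $p_1=p_2=1/2$. Let $a_k=\lambda_k=1$, $\mu_k=0$, $r_k=1/2$, $b_2=0$, and
\[
b_1(w,u)=\psi(w)\beta(u),\qquad\psi(w)=w(1+w)^{\gamma-1},\qquad\beta(u)=\bigl(u_2-\max(u_1,1)\bigr)^+.
\]
The function $\psi$ is increasing, $\psi'\le C(1+\psi)$, and (L) holds with $\gamma_1=\gamma_2=\gamma$. For $\gamma=1$ the network belongs to the proportional case of~\cite{GR11}.

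Both classes have the same initial law $P_0$ and the same law $\alpha$ for new windows, with finite means. If $P_0(\{-1\})=0$, then $\alpha$ is never used, and by convention $\alpha=P_0$.

\subsection{Failure of uniqueness and of convergence}

Together with Theorems~\ref{thEU} and~\ref{thMF}, the next result shows that, for this network, (O) is necessary and sufficient both for uniqueness and for the mean-field limit.

\begin{theorem}\label{thSharp}
If (O) fails for the above network, then:
\begin{enumerate}
\item Equation \eqref{nlsde} has two solutions with different loads;
\item for independent initial data with law $P_0$, there are a time $T$ and a sequence of values of $N$ satisfying \eqref{regime} along which $\ovl U^N_1(T)$ does not converge in law.
\end{enumerate}
\end{theorem}

\begin{proof}
A user is first ON at a time $\rho$, with a window $\xi$ of law
\[
Q=P_0|_{\R_+}+P_0(\{-1\})\alpha.
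\]
The pair $(\rho,\xi)$ does not depend on the input or on $\mathcal{N}$, and $\P(\rho\le1\mid\xi)\ge1/2$. Without losses, the positive part of the state would be $F(t)=(\xi+t-\rho)\ind{\rho\le t}$. Let $f(t)=\E[F(t)]/2$, and choose $t_0\ge1$ with $f(t_0)\ge3$. Define
\[
\tilde\omega(\delta)=\int w\bigl(1-e^{-\delta\psi(w)}\bigr)\,Q(dw).
\]

On $\R_+$ one has $P_0+\alpha\le CQ$. Since (O) fails, $Q$ has unbounded support, so that $\tilde\omega(1)>0$. By concavity $\tilde\omega(\delta)\ge\delta\tilde\omega(1)$ for $\delta\le1$. For $w\ge1$, the integrand of $\tilde\omega$ is at least a constant times $V(w)(1\wedge\delta V(w)^\gamma)$. Hence $\omega\le C\tilde\omega$ on $[0,1]$, and $1/\tilde\omega$ is integrable at $0$.

The function $\tilde\omega$ is bounded. Choose $c_0\in(0,1/12]$ with $c_0\tilde\omega\le1/2$, and define $B$ on $[t_0,\infty)$ by
\[
\int_0^{B(t)}\frac{d\delta}{\tilde\omega(\delta)}=c_0(t-t_0).
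\]
Then $B(t_0)=0$, and $B'=c_0\tilde\omega(B)$ is continuous, at most $1/2$, and positive on $(t_0,\infty)$.

For a class 1 user and $t\ge t_0$, let $\mathcal{L}(t)=\xi/2$ if $\rho\le t_0$ and $\mathcal{N}$ has an atom $(z,s)$ with $t_0<s\le t$ and $z<\psi(\xi)B'(s)$. Otherwise let $\mathcal{L}(t)=0$. Then
\begin{equation}\label{EL}
\E[\mathcal{L}(t)]\ge\tfrac14\tilde\omega(B(t))\ge3B'(t).
\end{equation}
Let $X$ be the state of this user under an input $U$. The process $F-X^+$ is the cumulated size of the losses. From time $\rho$ until the first loss the window is at least $\xi$, and this loss removes at least $\xi/2$. Consequently
\begin{equation}\label{loss}
\beta(U(s))\ge B'(s)\text{ for all }s\in(t_0,t]\quad\Longrightarrow\quad X(t)^+\le F(t)-\mathcal{L}(t).
\end{equation}

\emph{Proof of (1).} The load $(f,f)$ causes no loss, and is a fixed point of $\Phi$. The set
\[
\mathcal{K}'=\{u\in\mathcal{K}:u_2=f,\text{ and }u_1\le f-B'\text{ on }[t_0,\infty)\}
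\]
is closed and convex, and contains $(0,f)$. If $u\in\mathcal{K}'$, then $\beta(u)\ge B'$ on $[t_0,\infty)$. By \eqref{EL} and \eqref{loss}, $\Phi(u)\in\mathcal{K}'$. The Schauder--Tychonoff theorem gives a fixed point in $\mathcal{K}'$, and it differs from $(f,f)$.

\emph{Proof of (2).} Let $T=t_0+1$, and set
\[
F^N_k=\frac1{|N|}\sum_nF_{n,k},\qquad\mathcal{L}^N=\frac1{|N|}\sum_n\mathcal{L}_{n,1}.
\]
Note that $\ovl U^N_2=F^N_2$. First let $|N|\to\infty$ with $N_1/|N|\to p\in[1/3,2/3]$, $p\ne1/2$. By Lemma~\ref{leLLN}, in probability and uniformly up to time $T$,
\[
F^N_1\to2pf,\qquad F^N_2\to2(1-p)f,\qquad\mathcal{L}^N\to p\,\E[\mathcal{L}]\ge B'.
\]

If $p>1/2$, then $\max(2pf,1)-2(1-p)f\ge(2p-1)/p>0$. With probability tending to $1$, $\beta(F^N)$ vanishes on $[0,T]$. On this event no loss occurs, by pathwise uniqueness, and $\ovl U^N_1(T)=F^N_1(T)$.

If $p<1/2$, then with probability tending to $1$,
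\[
F^N_2\ge2\quad\text{and}\quad F^N_2-F^N_1+\mathcal{L}^N>B'\qquad\text{on }[t_0,T].
\]
On this event let $\tau=\inf\{t\ge t_0:\beta(\ovl U^N(t))<B'(t)\}$. If $\tau\le T$, then \eqref{loss} gives $\ovl U^N_1(\tau)\le F^N_1(\tau)-\mathcal{L}^N(\tau)$. Hence $\beta(\ovl U^N(\tau))>B'(\tau)$, which contradicts right-continuity. So $\tau>T$, and $\ovl U^N_1(T)\le F^N_1(T)-\mathcal{L}^N(T)$.

Finally let $p$ tend to $1/2$ alternately from above and from below, and for each $p$ take $N$ large enough. This gives a sequence satisfying \eqref{regime}. Along one subsequence $\ovl U^N_1(T)\to f(T)$ in probability. Along the other, $\ovl U^N_1(T)\le f(T)-B'(T)/2$ with probability tending to $1$.
\end{proof}

\begin{remark}
Take $\gamma=1$, $P_0=\delta_{-1}$, and for $\alpha$ a Pareto law of index in $(1,2)$. The initial data are bounded and $\alpha$ has a finite mean, yet (O) fails. In the proportional case, Theorems~3.2 and~4.1 of~\cite{GR11} must therefore be read with some assumption on the $\alpha_k$ beyond a finite mean, such as a second moment. With this reading, Theorem~\ref{thMF} covers all the situations of \cite[Theorem~4.1]{GR11}.
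\end{remark}

\subsection*{Future work}
In the above example, class~1 suffers more losses when its own load decreases. It is not determined here whether (O) can be dropped when $\beta_k$ and $\nu_k$ may vanish but are non-decreasing in the loads. Theorem~\ref{thFast} also suggests a central limit theorem for the integrated loads under first moments alone, which is left open.

\begin{thebibliography}{99}

\bibitem{ADF} L.~Andreis, P.~Dai Pra and M.~Fischer, \emph{McKean--Vlasov limit for interacting systems with simultaneous jumps}, Stoch. Anal. Appl. \textbf{36} (2018); arXiv:1704.01052.

\bibitem{BCGMZ} J.-B.~Bardet, A.~Christen, A.~Guillin, F.~Malrieu and P.-A.~Zitt, \emph{Total variation estimates for the TCP process}, Electron. J. Probab. \textbf{18} (2013); arXiv:1112.6298.

\bibitem{CMP} D.~Chafa\"{\i}, F.~Malrieu and K.~Paroux, \emph{On the long time behavior of the TCP window size process}, Stochastic Process. Appl. \textbf{120} (2010); arXiv:0811.2180.

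\bibitem{DM} C.~Dellacherie and P.-A.~Meyer, \emph{Probabilities and Potential B}, North-Holland, 1982.

\bibitem{DGR} V.~Dumas, F.~Guillemin and Ph.~Robert, \emph{A Markovian analysis of additive-increase multiplicative-decrease algorithms}, Adv. in Appl. Probab. \textbf{34} (2002), 85--111.

\bibitem{Erny} X.~Erny, \emph{Well-posedness and propagation of chaos for McKean--Vlasov equations with jumps and locally Lipschitz coefficients}, Stochastic Process. Appl. \textbf{150} (2022); arXiv:2102.06472.

\bibitem{FL} N.~Fournier and E.~L\"ocherbach, \emph{On a toy model of interacting neurons}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{52} (2016); arXiv:1410.3263.

\bibitem{Graham92} C.~Graham, \emph{McKean--Vlasov It\^o--Skorohod equations, and nonlinear diffusions with discrete jump sets}, Stochastic Process. Appl. \textbf{40} (1992), 69--82.

\bibitem{GR09} C.~Graham and Ph.~Robert, \emph{Interacting multi-class transmissions in large stochastic networks}, Ann. Appl. Probab. \textbf{19} (2009), 2334--2361.

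\bibitem{GR11} C.~Graham and Ph.~Robert, \emph{Self-adaptive congestion control for multi-class intermittent connections in a communication network}, arXiv:1008.3505 (2010).

\bibitem{Mon} P.~Monmarch\'e, \emph{Elementary coupling approach for non-linear perturbation of Markov processes with mean-field jump mechanisms and related problems}, arXiv:1809.10953.

\bibitem{Sznitman} A.-S.~Sznitman, \emph{Topics in propagation of chaos}, \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX, Lecture Notes in Math. 1464, Springer, 1991, 165--251.

\bibitem{VW} A.~W.~van der Vaart and J.~A.~Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\end{thebibliography}

\end{document}
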